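\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tX}{\widetilde{\mathcal{X}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{Sharp Barrier Bounds for Finite-time Safety and Reach-avoid Verification, and Their Asymptotic Exactness for Mixing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
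This paper asks how much a time-independent barrier function can prove about the probability $p$ that a stochastic discrete-time system leaves a safe set, or reaches a target safely, within $N$ steps. For affine drift conditions of the kind used by Kushner and by Xue, we give closed-form bounds that are best possible given the drift, the range and the initial value of the function. They strictly improve every positive lower bound produced by Theorems 2 and 4 of Xue (arXiv:2404.18118). We then prove a converse for systems that forget their initial state within $t$ steps. If $p>0$, $\ell=\ln(2N/p)$ and $N\ge144t\ell^2$, then one bounded measurable function certifies an exit probability of at least $(1-11\ell\sqrt{t/N})p$, and another certifies at most $(1+31t\ell/N)p$. On a family of systems with $t=1$, relative error of order $\ell/\sqrt N$ is unavoidable for lower bounds based on one function and a one-sided drift inequality, even a nonlinear one. For reach-avoid probabilities, two functions per bound give the same accuracy under the same assumptions, and one function does not suffice for the lower bound.
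\end{abstract}

\end{frontmatter}

\section{Introduction}

A system driven by persistent noise often fails eventually, so the useful question is how likely it is to fail during its mission. Dynamic programming answers this question exactly \cite{abate}, but it uses one value function per time step. This is costly for a stabilized system that settles quickly and then operates for a very long time.

Barrier certificates replace the recursion by inequalities on a single function. They were introduced for stochastic safety over an infinite horizon in \cite{prajna}. In that setting their power is well understood: value functions and discounted value functions yield necessary and sufficient conditions \cite{xueinf}, and converse results for sets of initial states and for continuous certificates followed in \cite{xueong,xuecont}.

Over a finite horizon, upper bounds on the exit probability go back to Kushner \cite{kushner} and were developed in \cite{steinhardt,santoyo}. Bounds in both directions were obtained in \cite{zhi} under an invariance assumption, and by Xue \cite{xue} without it. The four theorems of \cite{xue} compare the expected next value of a function $v$ with an affine function of its current value. That paper leaves open how conservative the resulting bounds are and whether its conditions are necessary. Further one-function conditions were derived from dynamic programming by Chen, Li and Yin \cite{chen} and by Xue, Ong, Wagner and Wang \cite{refined}. Other work gains accuracy from larger certificates, such as $k$-inductive, interpolation-inspired \cite{oumer} and time-varying ones \cite{mazouz}. Time-varying certificates can reproduce dynamic programming, at the price of $N+1$ unknown functions. A finite-horizon converse for diffusions appears in \cite{xuesde}.

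This paper keeps a single function and improves the conclusion drawn from it. The lower bounds in \cite{xue,chen,refined} make no use of the infimum of $v$ on the safe set. We show that this omission can cost an unbounded factor. Once the infimum is used optimally, the certificate of \cite{xue} becomes asymptotically exact for the exit probability of mixing systems.

Our contributions are the following.
\begin{enumerate}
\item We find the best possible bounds implied by an affine drift $\alpha v+\beta$ and the range of $v$ (Theorems \ref{thm:up}, \ref{thm:low} and \ref{thm:ralow}). The upper bounds assume $\alpha\ge0$ and $0\le\beta\le1$. The lower bounds assume $\alpha>0$ and, as in \cite{xue}, $\alpha+\beta>1$. They strictly improve Theorems 2 and 4 of \cite{xue} for every certificate that gives a positive bound there.
\item We prove a quantitative converse for systems with forgetting time $t$, a notion implied by mixing in total variation (Theorems \ref{thm:conv} and \ref{thm:raconv}). Let $p>0$ be the true probability, $\ell=\ln(2N/p)$ and $N\ge144t\ell^2$. Bounded measurable certificates attain relative error $11\ell\sqrt{t/N}$ from below and $31t\ell/N$ from above. Each bound uses one function for safety and two for reach-avoid.
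\item We prove three limitations on lower bounds, each for systems with $t=1$. The conditions of \cite{xue,chen,refined} can certify only a vanishing fraction of $p$ where ours certifies $(1-o(1))p$ (Proposition \ref{prop:old}). With one function, no one-sided drift inequality beats the order $\ell/\sqrt N$ (Theorem \ref{thm:rate}) or is asymptotically exact for reach-avoid (Proposition \ref{prop:two}).
\end{enumerate}

Several of our tools are classical. Proving sharp martingale inequalities through convex or concave envelopes is the method of Dubins and Savage \cite{dubins}; see also \cite{hajek}. The limits of drift arguments for convergence rates were studied in the same spirit in \cite{qin}. Exit times of rapidly mixing chains are known to be nearly geometric \cite{aldous,fernandez,cv}, and Lemma \ref{lem:hazard} is an elementary version of this fact. The use of a discounted value function as a converse certificate comes from \cite{xueinf}.

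Section \ref{sec:pre} states the problems. Sections \ref{sec:safe} and \ref{sec:ra} treat safety and reach-avoid verification, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

We write $s_+=\max\{s,0\}$. For a scalar map $g$, the $k$-th iterate is $g^k$, and $g^{-k}$ is the $k$-th iterate of its inverse. All sets and functions are Borel measurable. We consider the system
\begin{equation}\label{system}
x(k+1)=f(x(k),\theta(k)),\qquad k=0,1,\dots,
\end{equation}
with state in $\mathbb R^n$ and i.i.d.\ disturbances $\theta(k)$. The state at time $k$ is denoted by $\phi_k$, and $\PP_x$, $\EE_x$ refer to the trajectory with $\phi_0=x$. We fix a horizon $N\ge1$, a safe set $\cX$, and a set $\tX$ containing $\cX$ and all its one-step successors.

\begin{problem}[Finite-time Safety Verification]\label{pb:safe}
For $x_0\in\cX$, bound from both sides the probability that $\phi_k\notin\cX$ for some $k\le N$.
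\end{problem}

\begin{problem}[Finite-time Reach-avoid Verification]\label{pb:ra}
For a target $\cX_r\subseteq\cX$ and $x_0\in\cX\setminus\cX_r$, bound from both sides the probability that, for some $k\le N$, $\phi_k\in\cX_r$ and $\phi_0,\dots,\phi_k\in\cX$.
\end{problem}

To handle both problems, we split $\tX$ into a live set $\cC$, a goal set $\cG$ and a blocking set $\cB$:
\[
(\cC,\cG,\cB)=\begin{cases}
(\cX,\ \tX\setminus\cX,\ \emptyset)&\text{in Problem \ref{pb:safe}},\\
(\cX\setminus\cX_r,\ \cX_r,\ \tX\setminus\cX)&\text{in Problem \ref{pb:ra}}.
\end{cases}
\]
Let $\tau=\inf\{k\ge0:\phi_k\notin\cC\}$, and put
\[
p_k(x)=\PP_x(\tau\le k,\ \phi_\tau\in\cG),\qquad S_k(x)=\PP_x(\tau>k).
\]
Both problems ask for $p=p_N(x_0)$. For $v\colon\tX\to\mathbb R$ and $x\in\cC$, let $\cP v(x)=\EE_x[v(\phi_1)]$. Then $p_0=1_\cG$, $p_{k+1}=\cP p_k$ on $\cC$, and $p_k=1_\cG$ outside $\cC$.

\begin{definition}
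A bound derived from a barrier condition is \emph{sharp} if, for all admissible parameters and every admissible value of $v(x_0)$, there are a system and a function satisfying the condition for which $p$ equals the bound.
\end{definition}

Our extremal systems are finite Markov chains, which can all be written in the form \eqref{system}. Their transitions may depend on time during the first $N$ steps, since a step counter can be added to the state. The value of $v$ at a state is called its \emph{level}.

The converse results use the following notion. Let $Q(x,\cdot)$ be the law of $\phi_1$ under $\PP_x$, restricted to $\cC$. We also regard $Q$ as an operator on bounded functions on $\cC$. For two measures, $|\nu\wedge\nu'|$ is the mass of their largest common minorant.

\begin{definition}
An integer $t\ge1$ is a \emph{forgetting time} if, for all $x,y\in\cC$,
\begin{equation}\label{forget}
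|Q^t(x,\cdot)\wedge Q^t(y,\cdot)|+(1-S_t(x))+(1-S_t(y))\ge\tfrac12 .
\end{equation}
\end{definition}

The law of $\phi_t$ under $\PP_x$ is $Q^t(x,\cdot)$ plus a measure of mass $1-S_t(x)$. Hence \eqref{forget} holds whenever the laws of $\phi_t$ from any two states of $\cC$ are within total variation distance $1/2$. No reversibility or smoothness is assumed.

The next lemma says that after a short transient the system leaves $\cC$ at an almost constant rate $r$, and enters $\cG$ at an almost constant rate $a$.

\begin{lemma}\label{lem:hazard}
Let $t$ be a forgetting time, $\delta\in(0,1)$ and $K=t\lceil7\ln(1/\delta)\rceil$. There are constants $0\le a\le r\le1$, with $a=r$ if $\cB=\emptyset$, such that on $\cC$ and for all $k\ge0$,
\begin{align}
|S_{K+k}-(1-r)^kS_K|&\le k\delta,\label{haz1}\\
|p_{K+k+1}-p_{K+k}-a(1-r)^kS_K|&\le(k+1)\delta.\label{haz2}
\end{align}
\end{lemma}

\begin{proof}
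For $\varphi\colon\cC\to[0,1]$, define the antisymmetric function
\[
\Lambda_k(x,y)=Q^k\varphi(x)\,S_k(y)-Q^k\varphi(y)\,S_k(x).
\]
Fix $x,y\in\cC$ and let $\omega=Q^t(x,\cdot)\wedge Q^t(y,\cdot)$. Since $S_k=Q^k1$, the number $\Lambda_{k+t}(x,y)$ is the integral of $\Lambda_k$ against $Q^t(x,\cdot)\otimes Q^t(y,\cdot)$. The part $\omega\otimes\omega$ of this measure contributes zero by antisymmetry. The remainder is nonnegative and has mass $S_t(x)S_t(y)-|\omega|^2$. With $w=2-S_t(x)-S_t(y)$, condition \eqref{forget} bounds this mass by
\[
(1-w/2)^2-(1/2-w)_+^2\le3/4 .
\]
As $|\Lambda_0|\le1$ and $7\ln(4/3)>2$, we get $|\Lambda_K|\le\delta^2$.

We claim that there is a constant $c_\varphi\in[0,1]$, monotone in $\varphi$, with $|Q^K\varphi-c_\varphi S_K|\le\delta$. If $S_K\le\delta$ throughout $\cC$, take $c_\varphi=0$. Otherwise fix $y$ with $S_K(y)>\delta$ and take $c_\varphi=Q^K\varphi(y)/S_K(y)$.

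Let $a$ and $r$ be these constants for $\varphi=p_1$ and $\varphi=1-S_1$. Note that $p_1\le1-S_1$, with equality if $\cB=\emptyset$. On $\cC$ we have $Q^kp_1=p_{k+1}-p_k$ and $Q^k(1-S_1)=S_k-S_{k+1}$. Since $Q$ does not increase the supremum norm,
\[
|S_{K+k+1}-(1-r)S_{K+k}|\le\delta,\qquad|p_{K+k+1}-p_{K+k}-aS_{K+k}|\le\delta .
\]
The first inequality gives \eqref{haz1} by induction, and the second then gives \eqref{haz2}.
\end{proof}

\section{Finite-time Safety Verification}
\label{sec:safe}

This section concerns Problem \ref{pb:safe}. We derive the sharp upper and lower bounds and then study how close they come to $p$. Unless stated otherwise, the drift is $g(s)=\alpha s+\beta$. The upper-bound theorems of \cite{xue} write $1/\alpha$ for our $\alpha$.

\subsection{Sufficient Conditions for Upper Bounds}

For upper bounds, the drift should be replaced by its least concave majorant that fixes the level $1$. Let $\alpha\ge0$, $\beta\in[0,1]$ and $M\in[0,\infty]$. Put $c=0$ if $g(1)\le1$, and $c=\min\{M,g^{-1}(1)\}$ otherwise. Let $\bar g$ be the continuous function that equals $g$ on $[0,c]$, is affine on $[c,1]$, and equals $1$ on $[1,\infty)$.

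\begin{theorem}\label{thm:up}
If $v\colon\tX\to\mathbb R$ satisfies
\begin{equation}\label{cond:up}
\begin{cases}
\cP v\le g(v)\ \text{ and }\ 0\le v\le M&\text{on }\cC,\\
v\ge1&\text{on }\cG,
\end{cases}
\end{equation}
then $p\le U:=\bar g^{\,N-1}\big(\min\{1,g(v(x_0))\}\big)$. This bound is sharp.
\end{theorem}

\begin{proof}
1) The function $\bar g$ is concave and nondecreasing, and $\bar g\ge\min\{1,g\}$ on $[0,M]$. Let $w=\min\{1,v\}$. We claim that $p_k\le\bar g^{\,k}(w)$. This is clear for $k=0$, and on $\cG$ for all $k$. On $\cC$, induction and Jensen's inequality give
\[
p_{k+1}\le\bar g^{\,k}(\cP w)\le\bar g^{\,k}\big(\min\{1,g(v)\}\big)\le\bar g^{\,k+1}(w).
\]
Taking $k=N-1$ and omitting the last inequality gives $p\le U$.

2) For sharpness, take a goal state of level $1$. For $y\le c$, let $\nu_y$ be the point mass at a live state of level $y$. For $c<y\le1$, let $\nu_y$ be the mixture of a live state of level $c$ and the goal that has mean level $y$. A live state of level $s$ moves according to $\nu_y$ with $y=\min\{1,g(s)\}$. In step $N$ it instead moves to the goal with probability $y$ and to level $0$ otherwise. Then \eqref{cond:up} holds. Since $g(c)\ge c$, the stopped chain has law $\nu_{y_k}$ at each time $1\le k<N$, where $y_1=\min\{1,g(v(x_0))\}$ and $y_{k+1}=\bar g(y_k)$. Hence $p=y_N=U$.
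\end{proof}

If $M=\infty$ and $g(1)\ge1$, then $U=\min\{1,g^N(v(x_0))\}$. So the upper bounds of \cite{xue} with $\beta\ge0$, capped at one, cannot be improved without further information on $v$. The situation for lower bounds is different.

\subsection{Sufficient Conditions for Lower Bounds}

The next condition records a lower bound $m$ for $v$ on $\cC$, where $m=-\infty$ is allowed. The bound has two phases. A system that tries to delay its exit first waits at level $m$, where a positive drift forces it to exit at rate $1-\rho$. It then spends the last steps climbing deterministically to level $M$.

\begin{theorem}\label{thm:low}
Let $\alpha>0$, $g(1)>1$, $-\infty\le m\le M<g(M)\le1$ and $g(m)<1$. Put $\rho=\frac{1-g(m)}{1-m}$, with $\rho=\alpha$ if $m=-\infty$. If $v\colon\tX\to\mathbb R$ satisfies
\begin{equation}\label{cond:low}
\begin{cases}
\cP v\ge g(v)\ \text{ and }\ m\le v\le M&\text{on }\cC,\\
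v\le1&\text{on }\cG,
\end{cases}
\end{equation}
then
\begin{equation}\label{L}
p\ge L:=\max_{0\le j\le N-1}\left(1-\frac{\big(1-g(v(x_0))\big)\,\rho^{N-1-j}}{1-g^{-j}(M)}\right)_+ .
\end{equation}
This bound is sharp.
\end{theorem}

\begin{proof}
1) We first rewrite $L$. For $z<1$, let $H_z(s)=(s-z)_+/(1-z)$. This function is convex and nondecreasing in $s$, and for $s\le1$ it is nonincreasing in $z$.

Let $\hat g(s)=1-\rho(1-s)$. The affine function $g-\hat g$ is positive at $1$ and vanishes at $m$, or is a positive constant if $m=-\infty$. Thus $g\ge\hat g$ on $[m,\infty)$. Moreover, the increasing map $\Psi=\min\{g^{-1},\hat g^{-1}\}$ equals $g^{-1}$ on $[g(m),\infty)$ and equals $\hat g^{-1}$ below $g(m)$.

Put $z_k=\Psi^k(M)$. Since $\Psi(M)<M$, this sequence decreases, so it uses the branch $g^{-1}$ first and the branch $\hat g^{-1}$ afterwards. By monotonicity, any other switching time gives a value at least as large. Therefore
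\[
z_{N-1}=\min_{0\le j\le N-1}\hat g^{-(N-1-j)}\big(g^{-j}(M)\big),\qquad L=H_{z_{N-1}}\big(g(v(x_0))\big).
\]

2) We prove the bound. Let $z<1$ and $s\in[m,M]$. Since $1-z<\alpha(1-g^{-1}(z))$, we have $H_z(g(s))\ge H_{g^{-1}(z)}(s)$. Also $H_z(g(s))\ge H_z(\hat g(s))=H_{\hat g^{-1}(z)}(s)$. Hence $H_z(g(s))\ge H_{\Psi(z)}(s)$.

We claim that $p_k\ge H_{z_k}(v)$. This is clear for $k=0$, and on $\cG$ for all $k$. On $\cC$, induction and Jensen's inequality give
\begin{equation}\label{step}
p_{k+1}\ge H_{z_k}(\cP v)\ge H_{z_k}(g(v))\ge H_{z_{k+1}}(v).
\end{equation}
Taking $k=N-1$ and omitting the last inequality gives $p\ge L$.

3) We prove sharpness. For each $k\ge0$ and each real $y\in[g(m),1]$, we build a finite chain satisfying \eqref{cond:low}, with a goal state of level $1$, and a distribution $\nu_{k,y}$ on its states. This distribution will have mean level at least $y$ and satisfy $\int p_k\,d\nu_{k,y}=H_{z_k}(y)$.

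For $k=0$, put mass $H_M(y)$ on the goal and the rest on a live state of level $M$ that moves to the goal. To pass from $k$ to $k+1$, there are two cases.

Suppose that $z_k\ge g(m)$, so that $z_{k+1}=g^{-1}(z_k)\in[m,M]$. Add a live state of level $z_{k+1}$ with successor law $\nu_{k,z_k}$. At this state $p_{k+1}=0$. Put mass $H_{z_{k+1}}(y)$ on the goal and the rest on the new state. The mean level is $\max\{y,z_{k+1}\}$.

Suppose that $z_k<g(m)$. Then $g(m)>m$, for otherwise $\Psi(m)\ge m$ and every $z_i$ would be at least $m\ge g(m)$. Hence $z_{k+1}<m<y$. Add a live state of level $m$ with successor law $\nu_{k,g(m)}$. At this state $p_{k+1}=H_{z_k}(\hat g(m))=H_{z_{k+1}}(m)$. Mix it with the goal so that the mean level is $y$. As $H_{z_{k+1}}$ is affine on $[m,1]$, the mixture has the required property.

Finally, add an initial state of level $v(x_0)$ with successor law $\nu_{N-1,g(v(x_0))}$. For this state $p=L$.
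\end{proof}

Theorem 2 of \cite{xue} assumes $\alpha\ge1$, $g(1)>1$, $\cP v\ge g(v)$ on $\cC$, $v\le1$ on $\cG$, and $v\le\bar M<\infty$ on $\tX$. Using $g^k(1)-1=(g(1)-1)\sum_{i<k}\alpha^i$, both cases of its lower bound can be written as
\[
L_0=\frac{g^{N+1}(v(x_0))-\bar M}{g^{N+1}(1)-1}.
\]

\begin{corollary}\label{cor:dom}
Under these assumptions, if $L_0>0$, then
\[
p\ge\Big(\alpha+\frac1{1+\alpha+\dots+\alpha^{N-1}}\Big)L_0>L_0 .
\]
\end{corollary}

\begin{proof}
If $\bar M<1$, then $L_0>0$ forces $g(\bar M)>\bar M$. Add $1-\bar M$ to $v$ and translate $g$ accordingly. The numerator of $L_0$ is unchanged, and $g(1)-1$ is replaced by $g(\bar M)-\bar M\in(0,g(1)-1]$. So we may assume $\bar M\ge1$.

The number $M'=\sup_\cC v$ satisfies $g(M')\le\max\{M',1\}$. Since $g(s)>s$ for $s\ge1$, it follows that $M'\le g^{-1}(1)$. Apply \eqref{L} with $m=-\infty$, $M=g^{-1}(1)$ and $j=N-1$. This gives
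\[
p\ge\frac{g^{N+1}(v(x_0))-1}{g^N(1)-1}\ge L_0\,\frac{\sum_{i\le N}\alpha^i}{\sum_{i<N}\alpha^i}.\qedhere
\]
\end{proof}

The larger gain comes from $m$, as the next result shows.

\begin{proposition}\label{prop:old}
Let $0<rN<1$, $\cX=\{0,1\}$ and $x_0=0$. State $0$ moves to $1$ with probability $r$ and otherwise stays, and state $1$ moves to $2$. Thus $p=1-(1-r)^{N-1}$, and $t=1$ is a forgetting time.

Consider any lower bound, valid for all systems, that uses only $v(x_0)$, an affine drift $\cP v\ge g(v)$ on $\cC$ with $\alpha\ge0$, and constant upper bounds for $v$ on $\cC$ and on $\cG$. On this system, for every $v$, it is at most
\[
r+\frac{rN}{\ln(1/(rN))}.
\]
\end{proposition}

\begin{proof}
It suffices to find a system that satisfies the same constraints and has at most this exit probability. If $v(1)\le v(0)$, make state $0$ absorbing. If $v(2)\le v(1)$, make state $1$ absorbing. Otherwise, after an increasing affine change of levels, $v(0)=0$, $v(1)=1$, $v(2)>1$ and $\beta\le r$.

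If $r\sum_{i<N}\alpha^i\le1$, move deterministically through live states of levels $r\sum_{i<k}\alpha^i$, $k=0,\dots,N$, and then to state $2$. No exit occurs by time $N$.

In the remaining case $\alpha>1$ and $N\alpha^N>1/r$, so $\alpha-1>\ln(1/(rN))/N$. Let $\zeta=r/(\alpha-1)$. Since $g(-\zeta)\le-\zeta$, a live state of level $-\zeta$ may be absorbing. From $x_0$, move to state $2$ with probability $(r+\zeta)/(1+\zeta)$ and to this absorbing state otherwise. The mean next level is at least $r$, and the exit probability is at most $r+\zeta$.
\end{proof}

\begin{remark}
Proposition \ref{prop:old} applies to \cite[Theorem 2]{xue}, to \cite[Theorem 1]{refined}, and to \cite[Theorem 3]{chen} with an empty unsafe set. For $r=N^{-2}$, these conditions certify only a fraction $O(1/\ln N)$ of $p$. By Theorem \ref{thm:conv} below, \eqref{L} certifies a fraction tending to $1$. We leave \cite[Corollary 5]{mazouz} out of the comparison, because the base case of its proof uses a terminal constraint on $\cC$ that is not among its stated hypotheses.
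\end{remark}

\begin{remark}
For fixed $\alpha$ and $\beta$, condition \eqref{cond:low} is linear in $(v,m)$, and $L$ is nondecreasing in $v(x_0)$ and $m$. Using $m$ therefore adds just one constraint to the sum-of-squares programs of \cite{xue}.
\end{remark}

\subsection{Necessity of the Conditions}

We now show that both conditions are nearly necessary when the horizon is long compared with the forgetting time. The errors are relative, so the result also covers rare failures.

\begin{theorem}\label{thm:conv}
Let $t$ be a forgetting time, $p>0$, $\ell=\ln(2N/p)$ and $N\ge144t\ell^2$. There are a function satisfying \eqref{cond:up} and a function satisfying \eqref{cond:low}, both with values in $[0,1]$, whose bounds obey
\begin{equation}\label{accuracy}
\Big(1-11\,\ell\sqrt{t/N}\Big)p\ \le\ L\ \le\ p\ \le\ U\ \le\ \Big(1+\frac{31\,t\ell}N\Big)p .
\end{equation}
For the lower bound one can take $\beta=0$ and $\alpha=\exp\big(1/(5\sqrt{tN})\big)$.
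\end{theorem}

We collect the estimates in a lemma that holds for both problems. Put
\[
\eta=\ell\sqrt{t/N},\quad\delta=e^{-4\ell},\quad\lambda=\frac1{5\sqrt{tN}},\quad\alpha=e^\lambda,\quad J=\lceil\ell/\lambda\rceil,\quad\varepsilon=\delta/\lambda^2 .
\]
Take $K,a,r$ from Lemma \ref{lem:hazard}, let $\Sigma_k=\sum_{i<k}(1-r)^i$, and define
\[
u(x)=\EE_x\big[\alpha^{-\tau};\ \tau<\infty,\ \phi_\tau\in\cG\big],\qquad
\mu=\frac{\alpha^{-K}a}{\alpha-1+r},\qquad h_*=\mu S_K-\varepsilon .
\]
Then $u=1_\cG$ outside $\cC$, while $\cP u=\alpha u$ and $0\le u\le1/\alpha$ on $\cC$. Finally, let
\[
A=p_K(x_0)+aS_K(x_0)\Sigma_N,\quad
B=\alpha^{-K}p_K(x_0)+h_*(x_0)\big(1+(\alpha-1)\Sigma_{N-J}\big).
\]
The hypothesis $N\ge144t\ell^2$ gives $\eta\le1/12$ and $N\ge69$, hence $\ell\ge4$. It follows that
\begin{equation}\label{params}
\begin{gathered}
K\le29t\ell\le0.051N,\qquad J\le5\eta N+1<N,\qquad1/\lambda\le N/9,\\
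\alpha-1\le2\lambda,\qquad\alpha^{-J}\le\frac p{2N},\qquad\delta\le\varepsilon\le N^3\delta\le\frac p{16N}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:est}
In either problem, under the hypotheses of Theorem \ref{thm:conv}:
\begin{enumerate}
\item[(i)] $u\ge\alpha^{-K}p_K+h_*$ on $\cC$;
\item[(ii)] $A+N^2\delta\le(1+31t\ell/N)p$;
\item[(iii)] $B-\alpha^{-J}-N^3\delta\ge(1-11\eta)p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $\cC$ we have $u=\sum_{k\ge1}\alpha^{-k}(p_k-p_{k-1})$. The first $K$ terms sum to at least $\alpha^{-K}p_K$. By \eqref{haz2}, the others sum to at least
\[
\alpha^{-K}\sum_{k\ge0}\alpha^{-k-1}\big(a(1-r)^kS_K-(k+1)\delta\big)\ge\mu S_K-\frac{\alpha\delta}{(\alpha-1)^2}.
\]
This is at least $h_*$, because $(\alpha-1)^2/\alpha=4\sinh^2(\lambda/2)\ge\lambda^2$.

(ii) From now on, functions are evaluated at $x_0$. Summing \eqref{haz2} gives $|p_{K+k}-p_K-aS_K\Sigma_k|\le k^2\delta$. We use this with $k=N-K$ and with $k=N$. Since $\Sigma_k\ge(k/N)\Sigma_N$ for $k\le N$, and $p\le p_{K+N}$, we obtain
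\begin{equation}\label{Ap}
(1-K/N)A-N^2\delta\le p\le A+N^2\delta .
\end{equation}
The left inequality and \eqref{params} give
\[
A+N^2\delta\le(1+1.06K/N)p+3N^2\delta\le(1+31t\ell/N)p .
\]

(iii) Since $r\Sigma_k\le1$, we have $1+(\alpha-1)\Sigma_k\ge(\alpha-1+r)\Sigma_k$. Therefore
\begin{align*}
B&\ge\alpha^{-K}\big(p_K+aS_K\Sigma_{N-J}\big)-\varepsilon(1+2\lambda N)\\
&\ge\alpha^{-K}(1-J/N)A-N^2\delta\ \ge\ (1-\lambda K-J/N)p-2N^2\delta,
\end{align*}
where the last step uses \eqref{Ap}. Now $\lambda K\le5.8\eta$ and $J/N\le5\eta+1/N$. By \eqref{params}, the left side of (iii) is at least $(1-10.8\eta-2/N)p$. As $\eta N\ge10$, this proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Here $a=r$ and $p_K+S_K=1$.

1) For the upper bound, take $v=p_K$, $M=1$ and the drift $g(s)=(1-r)s+\min\{1,r+\delta\}$. Condition \eqref{cond:up} follows from \eqref{haz2} with $k=0$. Since $g(1)\ge1$, we have $\bar g\le g$ on $[0,1]$. Hence $U\le g^N(v(x_0))\le A+N\delta$, and Lemma \ref{lem:est}(ii) applies.

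2) For the lower bound, take $v=u$, $g(s)=\alpha s$, $M=1/\alpha$ and $m=(\mu-\varepsilon)_+$. Note that $m<\alpha^{-K}\le M$. Let
\[
w=(\alpha^{-K}-\varepsilon)p_K+mS_K .
\]
On $\cC$ we have $u\ge w$ and $u\ge m$. For $m>0$ this follows from Lemma \ref{lem:est}(i), and for $m=0$ from $u\ge\alpha^{-K}p_K$. So \eqref{cond:low} holds.

We also have $1-w\ge(1-m)S_K$. Moreover $1-\rho=(\alpha-1)m/(1-m)$ lies in $[0,r]$, because $m\le r/(\alpha-1+r)$. Take $j=J-1$ in \eqref{L}, and use the inequality $(1-\frac y{1-z})_+\ge1-y-z$ for $z\in[0,1)$. With all functions evaluated at $x_0$,
\begin{align*}
L+\alpha^{-J}&\ge1-(1-w)\rho^{N-J}=w+(1-w)(1-\rho)\sum_{i<N-J}\rho^i\\
&\ge(\alpha^{-K}-\varepsilon)p_K+mS_K\big(1+(\alpha-1)\Sigma_{N-J}\big)\ \ge\ B-\varepsilon .
\end{align*}
The last step uses $mS_K\ge h_*$. Lemma \ref{lem:est}(iii) completes the proof.
\end{proof}

The lower bound in \eqref{accuracy} converges more slowly than the upper bound. This is forced by the use of one function. Call a lower bound on $p$ a \emph{one-function bound} if it is valid for all systems and uses only the following data: the value $v(x_0)$, the sets of values of $v$ on $\cC$, $\cG$ and $\cB$, and an inequality $\cP v\ge g(v)$ on $\cC$, where $g$ is now an arbitrary function.

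\begin{theorem}\label{thm:rate}
There are absolute constants $c_0>0$ and $b_0$ with the following property. Let $b\ge b_0$ be a multiple of $4$, and let $b^2\le N\le2^b$. Let $\cX=\{0,\dots,b-1\}$ and $x_0=0$, and let each $i\in\cX$ move to $i+1$ or to $0$ with probability $1/2$ each. Then $t=1$ is a forgetting time, $\ln(2N/p)=b\ln2+O(1)$, and every one-function bound, for every $v$, is at most $(1-c_0b/\sqrt N)\,p$.
\end{theorem}

\begin{proof}
1) Every live state moves to $0$ with probability $1/2$, so \eqref{forget} holds with $t=1$. Put $r=2^{-b-1}$ and $\xi=b/\sqrt N\le1$. For $k>b$, the event $\tau=k$ consists of survival up to time $k-b-1$, a move to $0$, and $b$ upward moves. So at $x_0$ we have $S_{k-1}-S_k=rS_{k-b-1}\ge rS_{k-1}$. Together with a union bound and $b/N\le\xi/b$, this gives
\begin{equation}\label{ladder}
1-e^{-rN(1-\xi/b)}\le p\le2rN\le1 .
\end{equation}
In particular $\ln(2N/p)=b\ln2+O(1)$.

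2) Fix $v$, and write $v_i=v(i)$ and $D_i=\cP v(i)-v_i$. We will change the transitions without decreasing the expected next level at any live state. Every one-function bound is then at most the exit probability $p'$ of the new system.

If some $D_i\le0$, make $i$ absorbing, which gives $p'=0$. Otherwise $v_i$ is strictly increasing in $i$, and we normalize it so that $v_0=0$ and $v_b=1$. Then $D_i=v_{i+1}/2-v_i$, and $e_i=1-2v_i/v_{i+1}$ lies in $(0,1]$. Let $k=b/2$ and $E=\sum_{i=k}^{b-1}e_i$. We have
\[
v_k=2^{-k}\prod_{i=k}^{b-1}(1-e_i)\le2^{-k}e^{-E},\qquad
\sum_{i<k}2^{-i-1}D_i=2^{-k-1}v_k\le re^{-E}.
\]
So some $i_0<k$ satisfies
\[
q:=\frac{D_{i_0}}{1-v_{i_0}}\le\frac{re^{-E}}{(1-2^{-k})^2}.
\]

3) Let $T=0$ if $E\ge\xi$, and $T=\lfloor2^{-14}\xi N\rfloor$ otherwise. During the first $N-T$ steps, state $i_0$ moves to $b$ with probability $q$ and otherwise stays. If $i_0\ne0$, state $0$ moves to $i_0$ during these steps. During the last $T$ steps, each live state $i$ moves to $i+1$ with probability
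\[
\frac{D_i}{v_{i+1}-v_i}=\frac{e_i}{1+e_i}\le e_i
\]
and otherwise stays. All other transitions are unchanged. No expected next level has decreased.

If $E<\xi$, at least $b/4$ of the indices $i\ge k$ have $e_i\le4/\sqrt N$. An exit during the last $T$ steps requires an upward move from each of them, in order. Its probability is therefore at most
\[
\binom T{b/4}\Big(\frac4{\sqrt N}\Big)^{b/4}\le\Big(\frac{16eT}{b\sqrt N}\Big)^{b/4}\le2^{-2b}.
\]
In both cases $p'\le1-(1-q)^{N-T}+2^{-2b}$.

4) In both cases we also have $e^{-E}(1-T/N)\le1-2^{-14}\xi+1/N$. The quantities $2^{-k}$, $q$ and $1/N$ are all $O(N^{-1/2})=O(\xi/b)$. Hence, for large $b$,
\[
p'\le1-e^{-rN(1-2^{-15}\xi)}+2^{-2b}.
\]
Comparing with \eqref{ladder} and using $rN\le1/2$, we obtain, for large $b$,
\[
p-p'\ge e^{-1/2}rN\xi\,(2^{-15}-1/b)-2^{-2b}\ge2^{-17}rN\xi\ge2^{-18}\xi p .\qedhere
\]
\end{proof}

\section{Finite-time Reach-avoid Verification}
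\label{sec:ra}

We turn to Problem \ref{pb:ra}. The sharp one-function bounds carry over with small changes. However, a mixing system now has two rates, one for reaching the target and one for leaving the safe set. We use a second function to track the probability of remaining in $\cC$.

\subsection{Sufficient Conditions for Upper Bounds}

Theorem \ref{thm:up} remains valid and sharp if we add the constraint $v\ge0$ on $\cB$. Indeed, the inequality $p_k\le\bar g^{\,k}(w)$ is trivial on $\cB$, and the extremal chain never visits $\cB$.

In the following condition, a second function bounds the drift of the first. It is a simple certificate of vector type (compare \cite{feng}), which we need for the converse.

\begin{proposition}\label{prop:raup}
Let $\sigma\in[0,1]$ and $\gamma\ge0$. If $v,h\colon\tX\to[0,\infty)$ satisfy
\begin{equation}\label{cond:raup}
\begin{cases}
\cP v\le v+h\ \text{ and }\ \cP h\le\sigma h+\gamma&\text{on }\cC,\\
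v\ge1&\text{on }\cG,
\end{cases}
\end{equation}
then $p\le U_2:=v(x_0)+\sum_{k<N}\big(\sigma^kh(x_0)+k\gamma\big)$.
\end{proposition}

\begin{proof}
Let $c_k=\EE_{x_0}[h(\phi_k);\tau>k]$. As $h\ge0$, we have $c_{k+1}\le\sigma c_k+\gamma$, so $c_k\le\sigma^kh(x_0)+k\gamma$. The claim follows from
\[
p\le\EE_{x_0}[v(\phi_{N\wedge\tau})]\le v(x_0)+\sum_{k<N}c_k.\qedhere
\]
\end{proof}

\subsection{Sufficient Conditions for Lower Bounds}

The blocking set gives an extremal system one more option: it can leave $\cC$ at once and split its mass between $\cG$ and $\cB$.

\begin{theorem}\label{thm:ralow}
Let the parameters be as in Theorem \ref{thm:low}, and let $d<1$. If $v$ satisfies \eqref{cond:low} and $v\le d$ on $\cB$, then
\[
p\ge\min\Big\{L,\ \frac{(g(v(x_0))-d)_+}{1-d}\Big\},
\]
with $L$ as in \eqref{L}. This bound is sharp.
\end{theorem}

\begin{proof}
Let $y_k=\max\{d,z_k\}$, with $z_k$ as in the proof of Theorem \ref{thm:low}. We claim that
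\begin{equation}\label{raind}
p_k\ge H_{y_k}(v)\quad\text{on }\tX .
\end{equation}
This is clear for $k=0$, and outside $\cC$ for all $k$. Assume it for some $k$. If $y_k=z_k$, then \eqref{step} gives $p_{k+1}\ge H_{z_{k+1}}(v)\ge H_{y_{k+1}}(v)$ on $\cC$. If $y_k=d$, then $y_{k+1}=d$, and we use $p_{k+1}\ge p_k$. This proves \eqref{raind}. Jensen's inequality now gives $p\ge H_{y_{N-1}}(g(v(x_0)))$, which is the stated minimum.

The first term of the minimum is attained by the chain in Theorem \ref{thm:low}. The second is attained by moving from $x_0$ to the goal with that probability, and otherwise to a blocking state of level $d$.
\end{proof}

\begin{remark}\label{rem:ra}
Theorem 4 of \cite{xue} has the bound $L_0$ and the assumptions of Corollary \ref{cor:dom}, together with $\alpha>1$ and $v\le d=-\beta/(\alpha-1)$ on $\cB$. This $d$ is the fixed point of $g$. For $m=-\infty$ we therefore have $z_k>d$ for all $k$, and the minimum above equals $L$. So Corollary \ref{cor:dom} holds for that theorem too, with the same proof.
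\end{remark}

For the two-function condition, we replace the constant $m$ by a function $h$ that is nonpositive outside $\cC$.

\begin{proposition}\label{prop:ralow}
Let $\alpha>1$, $\sigma\in[0,1]$, $\gamma\ge0$ and $J\in\{1,\dots,N\}$. If bounded functions $v,h\colon\tX\to\mathbb R$ satisfy
\begin{equation}\label{cond:ralow}
\begin{cases}
\cP v\ge\alpha v,\quad\cP h\ge\sigma h-\gamma,\quad h\le v&\text{on }\cC,\\
v\le1_\cG,\quad h\le0&\text{on }\cG\cup\cB,
\end{cases}
\end{equation}
then
\[
p\ge L_2:=v(x_0)+(\alpha-1)\sum_{k<N-J}\big(\sigma^kh(x_0)-k\gamma\big)-\alpha^{-J}.
\]
\end{proposition}

\begin{proof}
Let $c_k=\EE_{x_0}[h(\phi_k);\tau>k]$. As $h\le0$ outside $\cC$, we have $c_{k+1}\ge\sigma c_k-\gamma$, so $c_k\ge\sigma^kh(x_0)-k\gamma$. Since $\cP v-v\ge(\alpha-1)h$ on $\cC$,
\[
\EE_{x_0}[v(\phi_{(N-J)\wedge\tau})]\ge v(x_0)+(\alpha-1)\sum_{k<N-J}c_k .
\]
As in Corollary \ref{cor:dom}, $v\le1/\alpha$ on $\cC$. Inequality \eqref{raind} with $m=-\infty$, $M=1/\alpha$ and $d=0$ gives $p_J\ge H_{\alpha^{-J-1}}(v)\ge v-\alpha^{-J}$. The result follows from the Markov property, which gives $p=\EE_{x_0}[p_J(\phi_{(N-J)\wedge\tau})]$.
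\end{proof}

\subsection{Necessity of the Conditions}

With two functions, the accuracy of Theorem \ref{thm:conv} is recovered.

\begin{theorem}\label{thm:raconv}
In Problem \ref{pb:ra}, let $t$ be a forgetting time, $p>0$, $\ell=\ln(2N/p)$ and $N\ge144t\ell^2$. There are a pair of bounded functions satisfying \eqref{cond:raup} and a pair satisfying \eqref{cond:ralow} such that \eqref{accuracy} holds with $L_2$ and $U_2$ in place of $L$ and $U$.
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{lem:est} and set $\sigma=1-r$.

1) Take $v=p_K$, $h=aS_K+\delta$ and $\gamma=2\delta$. Condition \eqref{cond:raup} follows from \eqref{haz2} with $k=0$ and \eqref{haz1} with $k=1$. We get $U_2\le A+N^2\delta$, and Lemma \ref{lem:est}(ii) applies.

2) Take $v=u$, $h=h_*$ and $\gamma=2\varepsilon$. Outside $\cC$ we have $h_*=-\varepsilon$. On $\cC$, Lemma \ref{lem:est}(i) gives $h_*\le u$. Since $\mu\le1$, \eqref{haz1} gives
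\[
\cP h_*=\mu S_{K+1}-\varepsilon\ge\sigma h_*-\delta-\varepsilon\ge\sigma h_*-\gamma .
\]
So \eqref{cond:ralow} holds. By Lemma \ref{lem:est}(i) and \eqref{params},
\[
L_2\ge B-\alpha^{-J}-(\alpha-1)N^2\varepsilon\ge B-\alpha^{-J}-N^3\delta .
\]
Lemma \ref{lem:est}(iii) completes the proof.
\end{proof}

The second function cannot be dropped from the lower bound.

\begin{proposition}\label{prop:two}
Let $N\ge24$, and let $\cC$, $\cG$ and $\cB$ be single states. The live state moves to each of the other two with probability $1/N$ and otherwise stays. Then $t=1$ is a forgetting time and $p>0.43$, but every one-function bound is at most $0.39$.
\end{proposition}

\begin{proof}
Condition \eqref{forget} is immediate, and $p=\frac12(1-(1-2/N)^N)\ge\frac12(1-e^{-2})>0.43$. We again change the transitions without decreasing the expected next level.

If the blocking level is at least the goal level, redirect all moves into $\cG$ to $\cB$. The goal is then never reached. Otherwise, normalize the blocking level to $0$ and the goal level to $1$, and let $s=v(x_0)$. Then $\cP v(x_0)=s+(1-2s)/N$.

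If $s\le0.38$, this is at most $0.39$. Move to $\cG$ with probability $0.39$ and otherwise to $\cB$. If $s>0.38$, then $1-2s\le0.39(1-s)$. Move to $\cG$ with probability $0.39/N$ and otherwise stay. In both cases the new reach-avoid probability is at most $0.39$.
\end{proof}

\section{Examples}
\label{sec:ex}

The first example gives a class of systems covered by the converse theorems. The other two evaluate the closed-form bounds. No optimization was run for them.

\begin{example}
Let $x(k+1)=F(x(k))+\varsigma\,\theta(k)$, where $\theta(k)$ is standard Gaussian in $\mathbb R^n$ and $F$ has Lipschitz constant $\kappa\in(0,1)$. Let $\cX$ have finite diameter $D>\varsigma>0$, and put
\[
t=\lceil\ln(D/\varsigma)/\ln(1/\kappa)\rceil .
\]
Drive two trajectories from $\cX$ by the same noise for $t-1$ steps. Their conditional laws at time $t$ are Gaussian, with covariance $\varsigma^2I$ and means at distance at most $\kappa^tD\le\varsigma$. Two such laws are within total variation distance $0.39$, so $t$ is a forgetting time. Theorems \ref{thm:conv} and \ref{thm:raconv} thus apply whenever $p>0$ and $N\ge144t\ell^2$. The dimension and the shapes of the sets enter only through $D$ and $p$.
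\end{example}

\begin{example}
Take the system of Proposition \ref{prop:old} with $r=10^{-6}$ and $N=10^4$, so that $p\approx0.00995$. No certificate for the lower-bound conditions of \cite{xue,chen,refined} gives more than $0.00218$. Now let $\alpha=1.03$, $\beta=0$, and
\[
v(2)=1,\qquad v(1)=M=\frac1\alpha,\qquad v(0)=m=\frac r{\alpha(\alpha-1+r)}.
\]
Condition \eqref{cond:low} holds, and $1-\rho\approx9.709\times10^{-7}$. The term $j=349$ in \eqref{L} gives $p\ge0.00932$.
\end{example}

\begin{example}
Example 2 of \cite{xue} studies $x(k+1)=(\theta(k)-0.5)x(k)$, with $\theta(k)$ uniform on $[-1,1]$ and $N=50$. Its polynomials of degree $20$ are reported to give the lower bounds $0.1289$ for the exit probability (with $\alpha=1.1$) and $0.6128$ for the reach-avoid probability (with $\alpha=1.06$). By Corollary \ref{cor:dom} and Remark \ref{rem:ra}, the same polynomials certify $0.141$ and $0.651$.
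\end{example}

\section{Conclusion}
\label{sec:con}

We gave sharp finite-time bounds for barrier functions with affine drift and a prescribed range. For systems with forgetting time $t$, one function per bound for safety, and two for reach-avoid, achieve vanishing relative error as $t\ln^2(2N/p)/N\to0$. This answers the necessity question of \cite{xue} for such systems. The original lower bounds can lose an unbounded factor, while the sharpened safety bound is asymptotically exact. For $t=1$, its rate is optimal among one-function bounds.

Our converse certificates are bounded measurable functions, and we have not estimated the degree of polynomials that could replace them. It also remains to extend the converse to systems with several metastable regions, whose forgetting time may exceed the horizon.

\end{document}
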